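\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}

\title{Identifiability analysis of controlled particle systems with common noise: from the optimal parameters back to the samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao, M\'esz\'aros, Mou and Zhou proved that the optimal parameters of certain neural SDEs with common noise converge when the samples do. We ask whether the converse holds, and show that it does for analytic control-affine networks with a single scalar weight. One realization of the optimal weight and the noise determines the whole sample distribution, for any time horizon and without convexity. For short horizons and scalar samples the weight alone can suffice. For sigmoidal networks we prove that the training error is bounded above and below by powers of a distance between moments. This gives a sharp logarithmic stability estimate in the Wasserstein distance. It also identifies the best convergence rate attainable with $N$ samples, which is $\exp(-\Theta(\sqrt N))$ for the uniform distribution. Without the noise, identifiability can fail completely.
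\end{abstract}

\section{Introduction}
In the dynamical systems approach to deep learning, training is an optimal control problem in which one control steers all the samples. A basic issue is how the outcome of training depends on these samples. Liao, M\'esz\'aros, Mou and Zhou \cite{LMMZ} studied it for the neural SDEs
\begin{align}\label{particles}
dX^i_t=f\bigg(\theta_t,X^i_t,\frac1N\sum_{j=1}^N\delta_{X^j_t}\bigg)dt+\sigma\,dW_t,\qquad X^i_0=x_i,\quad i=1,\ldots,N,
\end{align}
where the noise $W$ is common to all particles and the scalar weight $\theta$ is allowed to react to it. For short horizons, or under convexity, they showed that the optimal weight is a Lipschitz function of $\mu^N=\frac1N\sum_i\delta_{x_i}$ in a Wasserstein distance.

This paper is concerned with the opposite direction. \emph{How much of the sample does the optimal weight remember? If the optimal weights converge, must the samples converge?} One might expect a negative answer, because a single scalar is shared by arbitrarily many particles. For $f=\theta g(x)$ and $\sigma=0$ the answer is indeed negative: the optimal weight is one number, and for short horizons a single sample reproduces it (Proposition \ref{nonoise}). We show that any amount of common noise reverses this conclusion.

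The passage from samples to optimal parameters is well studied. For $\sigma=0$ we refer to \cite{EHL,BCFH,MM}, and for rates in mean field control with individual controls to \cite{DDJ,Munoz}. The reverse passage is known in machine learning as data reconstruction. It was demonstrated empirically in \cite{Haim} using the first order optimality conditions, which are also our starting point. The closest theorems known to us concern wide networks: the infinite width tangent kernel regime in \cite{Loo}, where the link with dataset distillation is also made, random features whose number grows with $N$ in \cite{Iurada}, and feature learning with weight decay in \cite{WD}. In these works the many equations needed to locate the data come from many neurons. Here there is one neuron, and the equations come from the noise.

Our \emph{first main contribution} is identifiability (Theorems \ref{identify} and \ref{converse}). Near the terminal time every optimal weight is given by an analytic feedback function. The common noise translates the whole cloud of particles, so iterated quadratic covariations of the weight reveal all derivatives of the feedback along translations. At the terminal time these are the derivatives of a convolution of the law of the particles with a known kernel. Extracting coefficients from a semimartingale in this way is an idea from the probabilistic proof of H\"ormander's theorem \cite{Norris,HP}.

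Our \emph{second main contribution} is a two-sided quantitative estimate (Theorem \ref{twosided}). Iterating Norris' lemma loses a power of the error at each order of differentiation, and we need all orders. Instead we insert a short ramp into the noise just before the terminal time. Up to an exponentially small error, its effect is a holomorphic function of a parameter describing its duration. We then continue analytically from ramps, which have finite Cameron--Martin cost, to an instantaneous jump, which does not. This loses only one power in total. As a consequence we find the best possible rate in $N$ for a family of sample distributions (Theorem \ref{rate}). It is a stretched exponential, whereas for these distributions a Wasserstein bound cannot be better than $1/N$.

\medskip
{\bf Some remarks on the scope.} We allow every horizon and every regularization parameter, and we do not assume convexity. On the other hand, our coefficients are analytic and the drift is affine in $\theta$. The drift may depend on the empirical measure, but only through its uncontrolled part. The quantitative results are for scalar samples, as in \cite{LMMZ}, and we do not optimize the H\"older exponents.

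\medskip
Section \ref{sec-model} contains the model and the main results, and Section \ref{sec-aux} the auxiliary estimates. Identifiability is proved in Section \ref{sec-id} and the rates in Section \ref{sec-rate}. Section \ref{sec-ex} treats an example. Two lemmas from complex analysis are left to the appendix.

\section{The model, the hypotheses and the main results}\label{sec-model}
Let $T,\lambda>0$ and $\sigma\neq0$. We consider \eqref{particles} in $\R^m$ with
\[
f(\theta,x,\mu)=\int b(x,y)\,\mu(dy)+\theta g(x),\qquad\theta\in\R,
\]
a running loss $L$ and a terminal loss $U$. Put $S_r=\{z\in\mathbb C^m:|\im z|<r\}$. The following is assumed throughout.

\begin{assumption}\label{standing}
For some $a>0$, the real functions $g,L,U$ extend holomorphically to $S_{4a}$, and $b$ to $S_{4a}\times S_{4a}$. The extensions of $b,g,\nabla L,\nabla U$ are bounded.
\end{assumption}

Let $K\geq1$ bound $b,g,\nabla L,\nabla U$ and their first two derivatives on $S_{3a}$. We work on any filtered probability space satisfying the usual conditions and carrying an $m$-dimensional $(\mathcal F_t)$-Brownian motion $W$. The filtration may be larger than that of $W$, so the weak formulation is included. A \emph{control} is a progressively measurable real process with $\|\theta\|^2:=\E\int_0^T\theta_t^2dt<\infty$.

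To treat finite and infinite samples together, we label the particles by $u\in(0,1)$ and write $\av{\cdot}$ for the integral in $u$. Given $\mu\in\mathcal P_2(\R^m)$, let $X_0:(0,1)\to\R^m$ have law $\mu$, and take it nondecreasing if $m=1$. The state solves, path by path,
\begin{align}\label{state}
X_t=X_0+\int_0^tF(\theta_s,X_s)ds+\sigma W_t,\qquad F(\alpha,\xi)(u):=\int_0^1b(\xi(u),\xi(v))dv+\alpha g(\xi(u)).
\end{align}
We denote the law of $u\mapsto X_t(u)$ by $\mu_t$. The objective and the value are
\[
J(\theta,\mu):=\E\bigg[\int_0^T\av{L(X_t)}dt+\av{U(X_T)}+\frac\lambda2\int_0^T\theta_t^2dt\bigg],\qquad\mathcal V(\mu):=\inf_\theta J(\theta,\mu).
\]
For $\mu=\mu^N$ this is the $N$-sample problem of \cite{LMMZ}. We write $\theta^\mu$ for any optimal control. Proposition \ref{feedback} provides $\tau_0>0$ such that $\theta^\mu$ exists and is unique when $T\leq\tau_0$. For larger $T$ we assert neither, and statements involving $\theta^\mu$ apply to every optimal control that exists. We also use the excess risk $\mathcal R$ and the quantity $\mathcal D$ below, which need no existence result:
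\[
\mathcal R(\theta,\mu):=J(\theta,\mu)-\mathcal V(\mu),\qquad\mathcal D(\mu,\nu):=\inf_\theta\big[\mathcal R(\theta,\mu)+\mathcal R(\theta,\nu)\big].
\]
Thus $\mathcal D(\mu,\nu)$ is the price of serving two distributions with one control. Our hypotheses concern the function
\[
h:=g\cdot\nabla U.
\]

\noindent{\bf Hypothesis (I).} For some multi-index $k$, the derivative $\partial^kh$ is integrable and its Fourier transform is nonzero on a dense set.

\smallskip
\noindent{\bf Hypothesis (I1).} We have $m=1$, and $h$ is a nonconstant rational function of $e^{\omega x}$ for some $\omega>0$.

\smallskip
Hypothesis (I1) implies (I), since $h'$ is then nonzero and decays exponentially. It covers the $\tanh$ and sigmoid activations with the logistic or $\log\cosh$ loss.

Below, ``$A$ determines $B$'' means that $B$ is almost surely a function of $A$, where the function depends only on $b,g,L,U,\sigma,\lambda,T$. In particular it does not depend on $\mu$, on the sample size or on the choice of optimal control.

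\begin{theorem}\label{identify}
Suppose {\bf Hypothesis (I)} and let $\mu\in\mathcal P_2(\R^m)$.
\begin{enumerate}
\item For every $T>0$, one realization of $(\theta^\mu,W)$ determines $\mu$. Its restriction to any interval $[T-\delta,T]$, $\delta>0$, determines $\mu_T$.
\item Suppose also that $m=1$ and that $h$ has distinct limits at $\pm\infty$. There is $\tau_1\in(0,\tau_0]$, independent of $T$, such that one realization of $\theta^\mu$ alone determines $\mu_t$ and $W_T-W_t$ for all $t\geq(T-\tau_1)^+$. If $T\leq\tau_1$, it therefore determines both $\mu$ and $W$.
\end{enumerate}
\end{theorem}

The next result is the converse of convergence. It assumes no tightness.

\begin{theorem}\label{converse}
Suppose {\bf Hypothesis (I)}, and let $T>0$ and $\mu^n,\mu\in\mathcal P_2(\R^m)$. Then $\mathcal D(\mu^n,\mu)\to0$ if and only if $\mu^n\to\mu$ weakly. These conditions follow from $\|\theta^{\mu^n}-\theta^\mu\|\to0$, and they are equivalent to it when $T\leq\tau_0$.
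\end{theorem}

If $b(x,y)$ does not depend on $y$, then $J$ is affine in $\mu$ and $\mathcal D(\mu,\nu)=2\mathcal V(\frac{\mu+\nu}2)-\mathcal V(\mu)-\mathcal V(\nu)$. In that case Theorem \ref{converse} shows that the common noise makes $\mathcal V$ \emph{strictly} concave along linear interpolations.

For the quantitative results we take $\mu,\nu\in\mathcal P([-1,1])$ and use the moment distance
\[
d(\mu,\nu):=\sup_{j\geq1}2^{-j}\bigg|\int x^j\,(\mu-\nu)(dx)\bigg|.
\]
Let the \emph{training error} $\mathcal E(\nu,\mu)$ stand for any one of
\begin{align}\label{errors}
\mathcal D(\mu,\nu)\quad(T\text{ arbitrary}),\qquad\mathcal R(\theta^\nu,\mu)\quad(T\text{ arbitrary}),\qquad\|\theta^\nu-\theta^\mu\|\quad(T\leq\tau_0).
\end{align}

\begin{theorem}\label{twosided}
Suppose {\bf Hypothesis (I1)}. There are $C,p\geq1$ such that for all $\mu,\nu\in\mathcal P([-1,1])$,
\[
C^{-1}d(\mu,\nu)^p\leq\mathcal E(\nu,\mu)\leq C\,d(\mu,\nu)^{1/p}.
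\]
The lower bound holds for $\|\theta^\nu-\theta^\mu\|$ for every $T>0$.
\end{theorem}

\begin{corollary}\label{logstab}
Suppose {\bf Hypothesis (I1)}. Then $\mathcal W_1(\mu,\nu)\leq C/\log(2+1/\mathcal E(\nu,\mu))$ on $\mathcal P([-1,1])$. This modulus of continuity is optimal up to the value of $C$.
\end{corollary}

\begin{theorem}\label{rate}
Suppose {\bf Hypothesis (I1)}. Let $q\geq1$ and let $\mu$ have density proportional to $(1-x^2)^{q/2-1}$ on $[-1,1]$. There are $c,C>0$ such that for all large $N$,
\[
\exp(-CN^{1/q})\leq\inf_{x_1,\ldots,x_N\in[-1,1]}\mathcal E\bigg(\frac1N\sum_{i=1}^N\delta_{x_i},\mu\bigg)\leq\exp(-cN^{1/q}).
\]
The uniform distribution corresponds to $q=2$.
\end{theorem}

In the proofs, $c,C>0$ and $\gamma\in(0,1]$ may change from line to line. They do not depend on the measures or the controls. We repeatedly use the following form of the \emph{two-constants theorem} \cite[Section 4.3]{Ransford}. If a domain in $\mathbb C$ contains a nondegenerate segment $I$ and a compact set $I'$, then there is $\gamma\in(0,1]$ such that $\sup_{I'}|G|\leq(\sup_I|G|)^\gamma$ for every holomorphic $G$ on the domain with $|G|\leq1$.

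\section{The auxiliary problems and their uniform estimates}\label{sec-aux}
\subsection{Bounded controls and their flows}
If $X,X'$ solve \eqref{state} with the same initial state and controls $\theta,\theta'$, Gr\"onwall's inequality gives
\begin{align}\label{gronwall}
\sup_{t,u}|X_t(u)-X'_t(u)|\leq C\int_0^T|\theta_s-\theta'_s|\exp\bigg(K\int_s^T|\theta'_r|dr\bigg)ds.
\end{align}
The same bound holds for the difference of the \emph{losses} $\int_0^T\av{L(X_t)}dt+\av{U(X_T)}$.

\begin{lemma}\label{truncate}
For every sufficiently large $M$ the following holds. For each control $\theta$ there is a control $\hat\theta$ with $|\hat\theta|\leq M$ such that $J(\hat\theta,\mu)+\frac\lambda4\|\theta-\hat\theta\|^2\leq J(\theta,\mu)$ for all $\mu$.
\end{lemma}
\begin{proof}
Let $Z_t$ be the c\`adl\`ag version of $\E[\int_t^T\theta_s^2ds\,|\,\mathcal F_t]$. Put $\varsigma=\inf\{t:Z_t>\Lambda\}\wedge T$ and $\tilde\theta=\theta\mathbf 1_{[0,\varsigma)}$. On $\{\varsigma<T\}$ we have $Z_\varsigma\geq\Lambda$. By \eqref{gronwall} with $\theta'=\tilde\theta$, replacing $\theta$ by $\tilde\theta$ raises the expected loss by at most
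\[
C\,\E\int_\varsigma^T|\theta_s|ds\leq C\,\E\sqrt{TZ_\varsigma}\leq C\sqrt{T/\Lambda}\;\E Z_\varsigma=C\sqrt{T/\Lambda}\,\|\theta-\tilde\theta\|^2.
\]
Fix $\Lambda$ so that the last coefficient is at most $\lambda/4$.

Now $\E[\int_t^T\tilde\theta_s^2ds\,|\,\mathcal F_t]\leq\Lambda$ for all $t$. Writing powers as iterated integrals gives the energy inequality $\E[(\int_t^T\tilde\theta_s^2ds)^j\,|\,\mathcal F_t]\leq j!\Lambda^j$. Hence $\E[\exp(K\int_t^T|\tilde\theta_s|ds)\,|\,\mathcal F_t]\leq C$. Let $\hat\theta=\tilde\theta\mathbf 1_{\{|\tilde\theta|\leq M\}}$. By \eqref{gronwall} and conditioning, this second replacement raises the expected loss by at most
\[
C\,\E\int_0^T|\tilde\theta_s-\hat\theta_s|ds\leq CM^{-1}\|\tilde\theta-\hat\theta\|^2\leq\tfrac\lambda4\|\tilde\theta-\hat\theta\|^2
\]
for large $M$. Since $\theta-\tilde\theta$, $\tilde\theta-\hat\theta$ and $\hat\theta$ have disjoint supports, the total increase is at most $\frac\lambda4\|\theta-\hat\theta\|^2$, while the regularizer drops by $\frac\lambda2\|\theta-\hat\theta\|^2$.
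\end{proof}

Fix such an $M$ with $M\geq M_0:=2K^2/\lambda$. Optimal controls are bounded by $M$, and the infima defining $\mathcal V$ and $\mathcal D$ may be restricted to controls bounded by $M$. By \eqref{gronwall},
\begin{align}\label{chain}
\mathcal D(\mu,\nu)\leq\mathcal R(\theta^\nu,\mu)\leq C\|\theta^\nu-\theta^\mu\|.
\end{align}

For a finite signed measure $\rho$, let $\|\rho\|_r$ be the supremum of $|\int\varphi\,d\rho|$ over all holomorphic $\varphi$ on $S_r$ with $|\varphi|\leq1$. These functions are uniformly Lipschitz on $\R^m$ and include a multiple of each $e^{ik\cdot x}$. Thus every $\|\cdot\|_r$ metrizes weak convergence of probability measures. Put $a'=ae^{-K(1+M)T}$.

\begin{lemma}\label{flow}
Let $\mu_t,\nu_t$ be generated from $\mu,\nu$ by the same control path, bounded by $M$, and the same continuous noise path $w$. Then $\|\mu-\nu\|_a\leq C\|\mu_T-\nu_T\|_{a'}$. Moreover,
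\begin{align}\label{upper}
\mathcal D(\mu,\nu)\leq C\|\mu-\nu\|_{a'}\qquad\text{and}\qquad\mathcal R(\theta^\nu,\mu)\leq C\|\mu-\nu\|_{a'}.
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi^\mu_t$ be the flow of $dx=f(\theta_t,x,\mu_t)dt+\sigma dw_t$, so that $\mu_t=\Phi^\mu_t\sharp\mu$. The drift is real on $\R^m$ and $K(1+M)$-Lipschitz on $S_{3a}$. Hence $\Phi_t^\mu$ extends to a holomorphic map $S_{a'}\to S_a$. For $\varphi$ holomorphic and bounded by $K$ on $S_a$,
\[
\bigg|\int\varphi\,d(\mu_t-\nu_t)\bigg|\leq C\|\mu-\nu\|_{a'}+C\sup_{\R^m}|\Phi_t^\mu-\Phi_t^\nu|.
\]
Apply this to the components of $b(x,\cdot)$. Gr\"onwall's inequality gives $\sup_{\R^m}|\Phi_t^\mu-\Phi_t^\nu|\leq C\|\mu-\nu\|_{a'}$, and so $\|\mu_T-\nu_T\|_a\leq C\|\mu-\nu\|_{a'}$. The same argument backward in time proves the first claim.

The function $x\mapsto U(\Phi_T^\mu(x))-U(x+\sigma w_T)$ is holomorphic and bounded by $C$ on $S_{a'}$, and likewise for $L$ at each time $t$. Therefore, for controls bounded by $M$, the number $J(\theta,\mu)-J(\theta,\nu)$ is within $C\|\mu-\nu\|_{a'}$ of a number independent of $\theta$. It follows that $|\mathcal R(\theta,\mu)-\mathcal R(\theta,\nu)|\leq C\|\mu-\nu\|_{a'}$, which gives \eqref{upper}.
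\end{proof}

\subsection{Short time estimates with complex data}
We solve the forward-backward system of the maximum principle by the usual short time contraction \cite{Antonelli}. We allow the horizon, the state and the noise to be complex.

Let $w$ be the coordinate process on the Wiener space over $[0,1]$. Let $\E_s$ integrate out the increments after time $s$, an operation defined for every path. Let $\mathcal H$ be the Banach space of bounded Borel nonanticipative complex functionals $\alpha_s(w)$, with the supremum norm. A \emph{datum} $(\tau,\xi,\beta)$ consists of $\tau\in\mathbb C$ with $|\tau|\leq\tau_0$, a Borel map $\xi:(0,1)\to\mathbb C^m$ and a continuous nonanticipative $\mathbb C^m$-valued process $\beta$, such that $\sup|\im\xi|+\sup|\im\beta|<2a$. Consider
\begin{align}\label{fb}
\left\{\begin{aligned}
X_s&=\xi+\beta_s+\tau\int_0^sF(\alpha_r,X_r)dr,\\
Y_s&=\nabla U(X_1)+\tau\int_s^1\big[\mathsf A(\alpha_r,X_r)Y_r+\nabla L(X_r)\big]dr,\\
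\alpha_s&=-\lambda^{-1}\E_s\av{g(X_s)\cdot Y_s}.
\end{aligned}\right.
\end{align}
Here $Y$ is not adapted, the dot product is bilinear, and $\mathsf A$ is the transpose of the derivative of $F(\alpha,\cdot)$:
\[
(\mathsf A(\alpha,\xi)Y)(u)=\alpha Dg(\xi(u))^\top Y(u)+\int_0^1\big[D_1b(\xi(u),\xi(v))^\top Y(u)+D_2b(\xi(v),\xi(u))^\top Y(v)\big]dv.
\]

\begin{lemma}\label{complex}
There is $\tau_0\in(0,1]$, independent of $T$ and $\sigma$, such that for every datum \eqref{fb} has a unique solution with $\|\alpha\|_{\mathcal H}\leq M_0$. The number $\Psi(\tau,\xi,\beta):=\alpha_0$ satisfies
\begin{align}\label{lip}
|\Psi(\tau,\xi,\beta)-\Psi(\tau',\xi',\beta')|\leq C\Big(|\tau-\tau'|+\av{|\xi-\xi'|}+\E\sup_s|\beta_s-\beta'_s|\Big).
\end{align}
It is jointly holomorphic in $\tau$, $|\tau|<\tau_0$, and in bounded perturbations of $(\xi,\beta)$.
\end{lemma}
\begin{proof}
Let $\|\alpha\|_{\mathcal H}\leq M_0$. For small $\tau_0$, Picard iteration solves the first two equations pathwise, with $|\im X|\leq5a/2$ and $|Y|\leq3K/2$. The right side $\Gamma(\alpha)$ of the third equation is then bounded by $3M_0/4$. For two data and two inputs, Gr\"onwall's inequality gives pathwise
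\[
\sup_s\av{|X_s-X'_s|+|Y_s-Y'_s|}\leq C\bigg(|\tau-\tau'|+\av{|\xi-\xi'|}+\sup_s|\beta_s-\beta_s'|+\tau_0\int_0^1|\alpha_r-\alpha'_r|dr\bigg),
\]
with $C$ independent of $\tau_0$. For small $\tau_0$, the map $\Gamma$ is thus a $\frac12$-contraction both in $\mathcal H$ and for the seminorm $\sup_s\E|\alpha_s|$. The first fact gives existence and uniqueness. The second, together with the displayed estimate, gives \eqref{lip}.

Composition with a bounded holomorphic function is holomorphic for the supremum norm, and $\E_s$ is bounded and linear. So all the iterates are holomorphic in the data, and so is their uniform limit.
\end{proof}

For $\tau\in[0,\tau_0]$ define the \emph{feedback function} $\vartheta(\tau,\xi):=\Psi(\tau,\xi,\sigma\sqrt\tau\,w)$. It is bounded by $M_0$, and
\begin{align}\label{theta}
\vartheta(0,\xi)=-\lambda^{-1}\av{h(\xi)},\qquad|\vartheta(\tau,\xi)-\vartheta(\tau',\xi')|\leq C\big(|\sqrt\tau-\sqrt{\tau'}|+\av{|\xi-\xi'|}\big).
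\end{align}
In particular the closed loop equation $dX_t=F(\vartheta(T-t,X_t),X_t)dt+\sigma dW_t$ is well posed for every continuous noise path.

\begin{proposition}\label{feedback}
After decreasing $\tau_0$, the following holds. Let $(T-\tau_0)^+\leq t_0<T$ and let $\theta$ be a control. Let $\bar\theta$ equal $\theta$ before $t_0$ and follow the feedback afterwards, for the system started from $\mu$. Then
\[
J(\theta,\mu)-J(\bar\theta,\mu)\geq\tfrac\lambda4\|\theta-\bar\theta\|^2.
\]
Consequently every optimal control satisfies $\theta_t=\vartheta(T-t,X_t)$ for a.e.\ $t\geq(T-\tau_0)^+$, almost surely. If $T\leq\tau_0$, then $\theta^\mu$ exists, is unique, and
\begin{align}\label{growth}
\tfrac\lambda4\|\theta-\theta^\mu\|^2\leq\mathcal R(\theta,\mu).
\end{align}
\end{proposition}
\begin{proof}
Put $\tau=T-t_0$ and consider \eqref{fb} with datum $(\tau,\xi,\sigma\sqrt\tau w)$. Fixing the path up to time $s$ and rescaling $[s,1]$ to $[0,1]$ produces a solution with datum $((1-s)\tau,X_s,\sigma\sqrt{(1-s)\tau}\,w)$. By uniqueness, $\alpha_s=\vartheta((1-s)\tau,X_s)$.

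Take $\xi=X_{t_0}$ and return to the original time scale. The state $\bar X$ of $\bar\theta$ and the solution of $-\frac d{dt}\bar Y=\mathsf A(\bar\theta,\bar X)\bar Y+\nabla L(\bar X)$, $\bar Y_T=\nabla U(\bar X_T)$, then satisfy
\begin{align}\label{foc}
\lambda\bar\theta_t+\E\big[\av{g(\bar X_t)\cdot\bar Y_t}\,\big|\,\mathcal F_t\big]=0,\qquad t\in[t_0,T].
\end{align}
Here we used that the increments of $W$ after $t$ are independent of $\mathcal F_t$.

Let $\eta=\theta-\bar\theta$, $r=\int_{t_0}^T|\eta_t|dt$ and $\Delta=X-\bar X$. As in \eqref{gronwall}, $|\Delta|\leq Cr$, and the constants in the rest of this proof depend only on $K$ and $M_0$. By Taylor's formula,
\[
\frac d{dt}\av{\bar Y\cdot\Delta}=-\av{\nabla L(\bar X)\cdot\Delta}+\eta\av{g(\bar X)\cdot\bar Y}+O(r^2+r|\eta|).
\]
Hence the loss of $\theta$ minus that of $\bar\theta$ equals $\int_{t_0}^T\eta_t\av{g(\bar X_t)\cdot\bar Y_t}dt+O(r^2)$. We add the regularizer, take expectations and use \eqref{foc} to get $J(\theta,\mu)-J(\bar\theta,\mu)\geq(\frac\lambda2-C\tau_0)\|\eta\|^2$. It remains to take $C\tau_0\leq\lambda/4$.
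\end{proof}

\section{Identification of the sample distribution}\label{sec-id}
\subsection{Identification from one path}
Following \cite{Follmer}, we write $[\cdot,\cdot]$ for quadratic covariation along the dyadic partitions of $[0,T]$. Call $(\mu,w,\theta)$ a \emph{trained triple} if
\begin{itemize}
\item $w$ is a continuous path with $w_0=0$ and $[w^i,w^j]_t=\delta_{ij}t$;
\item $\theta$ is a control path bounded by $M$, and the solution of \eqref{state} satisfies $\theta_t=\vartheta(T-t,X_t)$ for a.e.\ $t\geq(T-\tau_0)^+$.
\end{itemize}
By Lemma \ref{truncate} and Proposition \ref{feedback}, $(\mu,W,\theta^\mu)$ is almost surely a trained triple. So it suffices to show that two trained triples with the same observation agree on the quantities to be determined.

\begin{proof}[Proof of Theorem \ref{identify}]
For a trained triple and $t\geq(T-\tau_0)^+$, put
\[
P_t(z):=\vartheta(T-t,X_t+z),\quad z\in S_{2a},\qquad p_k(t):=\partial^kP_t(0).
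\]
Each $P_t$ is holomorphic and bounded by $M_0$, and $p_0=\theta$ a.e. For $t<t'$, write $\Delta w=w_{t'}-w_t$. By \eqref{theta},
\[
|P_{t'}(z)-P_t(z+\sigma\Delta w)|\leq C\big(\sqrt{T-t}-\sqrt{T-t'}\big),\qquad z\in S_{2a}.
\]
Cauchy's estimates give, with constants depending on $k$,
\[
p_k(t')-p_k(t)=\sigma\sum_jp_{k+e_j}(t)\Delta w^j+O\big(|\Delta w|^2+\sqrt{T-t}-\sqrt{T-t'}\big).
\]
Thus the $p_k$ are continuous. The sums of the remainders over the dyadic partitions stay bounded, so they do not contribute to covariations with continuous functions. Therefore
\begin{align}\label{bracket}
\frac d{dt}[p_k,w^j]_t=\sigma p_{k+e_j}(t),\qquad\frac d{dt}[p_k,p_0]_t=\sigma^2\sum_jp_{k+e_j}(t)p_{e_j}(t).
\end{align}

\emph{Part 1.} Let $(\mu,w,\theta)$ and $(\tilde\mu,\tilde w,\tilde\theta)$ be trained triples whose noise and control agree on $[T-\delta,T]$. By the first identity in \eqref{bracket} and induction, $p_k=\tilde p_k$ near $T$ for every $k$. Hence $P_T=\tilde P_T$, which by \eqref{theta} means that
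\begin{align}\label{conv}
\int h(x+z)\,(\mu_T-\tilde\mu_T)(dx)=0,\qquad z\in\R^m.
\end{align}
Differentiate and take Fourier transforms. Hypothesis (I) gives $\mu_T=\tilde\mu_T$. If the observations agree on $[0,T]$, Lemma \ref{flow} gives $\mu=\tilde\mu$.

\emph{Part 2.} Let $c_\pm=-h(\pm\infty)/\lambda$ and $\kappa=|c_+-c_-|>0$. By \eqref{theta} we can choose $\tau_1$ so that $|\vartheta(\tau,\xi)-\vartheta(0,\xi)|\leq\kappa/8$ for $\tau\leq\tau_1$. Take two trained triples with $\theta=\tilde\theta$, and restrict to $t\geq(T-\tau_1)^+$. The measures $\mu_t,\tilde\mu_t$ form a tight family. Hence there is $B$, depending on the triples, such that
\begin{align}\label{ends}
|P_t(z)-c_\pm|\leq\kappa/4\quad\text{and}\quad|\tilde P_t(z)-c_\pm|\leq\kappa/4\qquad\text{whenever }\pm z\geq B.
\end{align}

We first show that $P_t=\tilde P_t$. Since $p_0=\tilde p_0$, the second identity in \eqref{bracket} gives $p_1^2=\tilde p_1^2$. On an interval where $p_1\neq0$ we thus have $\tilde p_1=\epsilon p_1$ with a constant sign $\epsilon$. The same identity and induction give $\tilde p_k=\epsilon^kp_k$ there, that is, $\tilde P_t(z)=P_t(\epsilon z)$. By \eqref{ends}, $\epsilon=1$. The union of such intervals is dense. Indeed, if $p_1$ vanished on an interval, then by the first identity so would every $p_k$ with $k\geq1$, and $P_t$ would be constant, contrary to \eqref{ends}. By continuity $P_t=\tilde P_t$ for all $t$.

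As in Part 1, $\mu_T=\tilde\mu_T$. Both $X_T$ and $\tilde X_T$ are nondecreasing, so they agree a.e. Put $v_t=\sigma(w_t-w_T)-\sigma(\tilde w_t-\tilde w_T)$. Solving \eqref{state} backward, we find $\av{|X_t-\tilde X_t-v_t|}\leq C\int_t^T|v_s|ds$. Together with $P_t=\tilde P_t$ and \eqref{theta}, this gives
\[
e_t:=\sup_{z\in\R}|P_t(z)-P_t(z-v_t)|\leq C\int_t^T|v_s|ds.
\]
If $v_t\neq0$, one can cross $[-B,B]$ in $\lceil2B/|v_t|\rceil$ steps of length $|v_t|$. So \eqref{ends} implies $\kappa/2\leq(1+2B/|v_t|)e_t$, and therefore $|v_t|\leq2\kappa^{-1}(2B+\sup|v|)e_t$. Gr\"onwall's inequality yields $v=0$, and then $X_t=\tilde X_t$ a.e.
\end{proof}

\subsection{The key estimate}
The next result is a stable version of \eqref{conv}. It uses only Assumption \ref{standing}.

\begin{proposition}\label{key}
There are $C,\gamma>0$ with the following property. If $\mathcal D(\mu,\nu)<\eps\leq1$, then there are a control path bounded by $M$ and a continuous noise path with $|w_T|\leq C$, such that the measures $\mu_T,\nu_T$ they generate satisfy
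\[
\int_{|z|\leq1}\bigg|\int h(x+z)\,(\mu_T-\nu_T)(dx)\bigg|^2dz\leq C\eps^\gamma.
\]
\end{proposition}
\begin{proof}
Since $h$ is bounded, we may assume that $\eps$ is small. Put
\[
\delta=\frac8{\sigma^2\log(1/\eps)},\qquad t_0=T-\delta.
\]
In particular we may assume $\sqrt\eps\leq\delta\leq\min(T,\tau_0/18)$.

\emph{Step 1: freezing the past.} Choose $\theta$ bounded by $M$ with $\mathcal R(\theta,\mu)+\mathcal R(\theta,\nu)<\eps$. Let $\theta^1$ and $\theta^2$ be its feedback continuations from $t_0$ for $\mu$ and $\nu$, with states $X^1$ and $X^2$. Proposition \ref{feedback} gives $\|\theta^1-\theta^2\|^2\leq C\eps$. By Markov's inequality we can fix a realization of the past up to $t_0$ for which $|W_{t_0}|\leq C$ and
\begin{align}\label{close}
\E\int_{t_0}^T|\theta^1_t-\theta^2_t|^2dt\leq C\eps.
\end{align}
From now on the states $\xi^i=X^i_{t_0}$ are deterministic and $\E$ acts on the later increments of $W$.

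By \eqref{theta}, $\E|\theta^i_T-\theta^i_t|^2\leq C(T-t)$. Averaging over $t\in[T-\sqrt\eps,T]$ and using \eqref{close}, we get
\begin{align}\label{terminal}
\E D^2\leq C\sqrt\eps,\qquad D:=\av{h(X^1_T)}-\av{h(X^2_T)}=\lambda(\theta_T^2-\theta_T^1).
\end{align}
Note that $D$ is a bounded functional of the noise, defined for every continuous path.

\emph{Step 2: inserting a ramp.} Fix $z\in\R^m$ with $|z|\leq1$. For $\phi\in(0,\pi/2]$ put $r=\delta\sin^2\phi$. Let $G(\phi)$ be the expectation of $D^2$ when $\sigma W_t$ is replaced by $\sigma W_t+z(t-T+r)^+/r$. If $\phi\geq\pi/4$, then $r\geq\delta/2$. The Cameron--Martin formula, the Cauchy--Schwarz inequality and \eqref{terminal} then give
\begin{align}\label{ramp}
G(\phi)\leq e^{|z|^2/(2\sigma^2r)}(\E D^4)^{1/2}\leq C\eps^{-1/8}\eps^{1/4}=C\eps^{1/8},\qquad\phi\in[\pi/4,\pi/2].
\end{align}
Now rescale each of $[t_0,T-r]$ and $[T-r,T]$ to unit length. With independent Brownian motions $w^1,w^2$ and $s\in[0,1]$, the perturbed closed loop equations become
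\begin{align}\label{legs}
\begin{aligned}
Z^i_s&=\xi^i+\sigma\sqrt\delta\cos\phi\;w^1_s+\delta\cos^2\phi\int_0^sF\big(\vartheta(\delta(1-y\cos^2\phi),Z^i_y),Z^i_y\big)dy,\\
Z^i_{1+s}&=Z^i_1+sz+\sigma\sqrt\delta\sin\phi\;w^2_s+\delta\sin^2\phi\int_0^sF\big(\vartheta(\delta(1-y)\sin^2\phi,Z^i_{1+y}),Z^i_{1+y}\big)dy,
\end{aligned}
\end{align}
and $G(\phi)=\E[(\av{h(Z^1_2)}-\av{h(Z^2_2)})^2]$. These formulas also make sense at $\phi=0$, where the ramp is a jump:
\begin{align}\label{jump}
G(0)=\E\big[\big(\av{h(X_T^1+z)}-\av{h(X_T^2+z)}\big)^2\big].
\end{align}

\emph{Step 3: a holomorphic approximation of $G$.} Let $\chi$ be the nearest point projection onto the ball of radius $\ell=a/(16|\sigma|\sqrt\delta)$ centered at the origin of $\R^m$. Since $\ell^2$ is a fixed multiple of $\log(1/\eps)$, the Gaussian tail bound gives
\begin{align}\label{tail}
\E\sup_{s\leq1}|w_s-\chi(w_s)|\leq Ce^{-\ell^2/4}\leq C\eps^\gamma.
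\end{align}
For complex $\tau$ with $|\tau|<18\delta$ and for $\sup|\im\xi|<3a/2$, put
\[
\vartheta_\ell(\tau,\xi):=\Psi\big(\tau,\xi,\sigma\sqrt\tau\,\chi(w)\big).
\]
The argument is a datum because $|\sigma\sqrt\tau|\ell<a/2$. The map $\chi$ is odd and Wiener measure is invariant under $w\mapsto-w$. By uniqueness in Lemma \ref{complex}, the right side is therefore an even holomorphic function of $\sqrt\tau$. So $\vartheta_\ell$ is well defined, and it is holomorphic in $\tau$ and in bounded perturbations of $\xi$. It is bounded by $M_0$ and Lipschitz in $\xi$. By \eqref{lip} and \eqref{tail}, $|\vartheta_\ell-\vartheta|\leq C\eps^\gamma$ for $\tau\in[0,\delta]$.

Define $G_\ell(\phi)$ by replacing $\vartheta,w^1,w^2$ in \eqref{legs} with $\vartheta_\ell,\chi(w^1),\chi(w^2)$. For complex $\phi$ with $|\phi|<2$ we have $|\cos\phi|,|\sin\phi|<4$. The time arguments in \eqref{legs} then have modulus at most $17\delta$, and all Picard iterates satisfy
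\[
|\im Z^i|\leq8|\sigma|\sqrt\delta\,\ell+C\delta\leq a
\]
for small $\eps$. The iterates are holomorphic in $\phi$ and converge uniformly. Hence $G_\ell$ is holomorphic on $\{|\phi|<2\}$, with a bound independent of $\eps$ and $z$. For $\phi\in[0,\pi/2]$, Gr\"onwall's inequality and \eqref{tail} give $|G_\ell(\phi)-G(\phi)|\leq C\eps^\gamma$.

\emph{Step 4: conclusion.} By \eqref{ramp}, $|G_\ell|\leq C\eps^\gamma$ on $[\pi/4,\pi/2]$. The two-constants theorem in the fixed disc $\{|\phi|<2\}$ gives $|G_\ell(0)|\leq C\eps^\gamma$. Thus $G(0)\leq C\eps^\gamma$, uniformly in $|z|\leq1$.

Integrate \eqref{jump} in $z$. By Markov's inequality and \eqref{close}, there is a realization of the remaining noise for which
\[
\int_{|z|\leq1}\big(\av{h(X_T^1+z)}-\av{h(X_T^2+z)}\big)^2dz\leq C\eps^\gamma,\qquad\int_0^T|\theta^1_t-\theta^2_t|^2dt\leq C\eps,\qquad|W_T|\leq C.
\]
Use the path $\theta^1$ for both measures. By \eqref{gronwall} this moves $X^2_T$ by at most $C\sqrt\eps$, and the claim follows.
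\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Weak convergence implies $\mathcal D(\mu^n,\mu)\to0$ by \eqref{upper}. Conversely, suppose that $\mathcal D(\mu^n,\mu)\to0$. Apply Proposition \ref{key} for each large $n$, and let $\nu^n,\tilde\nu^n$ be the resulting terminal measures generated from $\mu^n,\mu$. Every particle is displaced by at most $C$, so $(\tilde\nu^n)$ is tight. From any subsequence we can extract a further one along which $\tilde\nu^n\to\tilde\nu$ weakly and $\nu^n\to\nu$ vaguely.

The functions $H_n(z)=\int h(x+z)(\nu^n-\tilde\nu^n)(dx)$ are uniformly bounded and holomorphic on $S_a$, and they tend to $0$ in $L^2$ of the real unit ball. By Montel's theorem all their derivatives tend to $0$ pointwise. The function $\partial^kh$ of Hypothesis (I) is integrable and Lipschitz, so it vanishes at infinity. Passing to the limit gives $\int\partial^kh(x+z)(\nu-\tilde\nu)(dx)=0$ for all real $z$, and hence $\nu=\tilde\nu$.

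Thus no mass escapes, and $\|\nu^n-\tilde\nu^n\|_{a'}\to0$. Lemma \ref{flow} gives $\|\mu^n-\mu\|_a\to0$ along the subsequence, and therefore along the whole sequence. The statements on optimal controls follow from \eqref{chain}, \eqref{upper} and \eqref{growth}.
\end{proof}

\section{Discussion on stability and the best convergence rate}\label{sec-rate}
\begin{proof}[Proof of Theorem \ref{twosided}]
The upper bounds follow from \eqref{upper}, \eqref{growth} and Lemma \ref{metrics}. By \eqref{chain}, it suffices to prove the lower bound for $\mathcal D$. Since $d\leq1$, we may assume $\mathcal D(\mu,\nu)<\eps\leq1$. The measures $\mu_T,\nu_T$ of Proposition \ref{key} are supported in a fixed interval $[-B,B]$, so Lemma \ref{deconv} gives $\|\mu_T-\nu_T\|_{a'}\leq C\eps^\gamma$. Lemma \ref{flow} then gives $\|\mu-\nu\|_a\leq C\eps^\gamma$, and Lemma \ref{metrics} gives $d(\mu,\nu)\leq C\eps^\gamma$. Now let $\eps\downarrow\mathcal D(\mu,\nu)$.
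\end{proof}

\begin{proof}[Proof of Corollary \ref{logstab}]
We pass from moments to $\mathcal W_1$ as in \cite{KV}. By Jackson's theorem \cite{DL}, a $1$-Lipschitz function on $[-1,1]$ is within $C/n$ of a polynomial of degree $n$. Hence \eqref{poly} gives $\mathcal W_1(\mu,\nu)\leq C/n+C5^nd(\mu,\nu)$. Take $n$ to be a small multiple of $\log(1/d(\mu,\nu))$ and apply Theorem \ref{twosided}.

For optimality, let $\mu$ be the arcsine law and $\nu$ the empirical measure of the $N$ Chebyshev nodes. Their moments agree up to order $2N-1$, so $\mathcal E(\nu,\mu)\leq Ce^{-cN}$. On the other hand $\mathcal W_1(\mu,\nu)\geq\int\operatorname{dist}(x,\operatorname{supp}\nu)\,\mu(dx)\geq c/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
By Theorem \ref{twosided} we may replace $\mathcal E$ with $d$. For the upper bound we use the following result on equal weight quadrature (\cite{Kane}; see \cite[Theorem 1.1]{GP}). There is $C_q$ such that for all $n\geq1$ and $N\geq C_qn^q$, some empirical measure $\mu^N$ of $N$ points of $[-1,1]$ has the same moments as $\mu$ up to order $n$. For this measure $d(\mu^N,\mu)\leq2^{-n}$.

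The lower bound is a quantitative form of Bernstein's argument for exact quadratures, see \cite{GP}. Let $\mu^N$ be any empirical measure of $N$ points of $[-1,1]$. Write $x=\cos\phi$ with $\phi\in[0,\pi]$, so that $\mu$ has density proportional to $\sin^{q-1}\phi$. Fix an integer $j$ with $2j>q+2$, and let
\[
Q_n(\cos\phi)=\bigg(\frac{\sin(n\phi/2)}{n\sin(\phi/2)}\bigg)^{2j}.
\]
This is a polynomial of degree $j(n-1)$. It satisfies $0\leq Q_n\leq\min(1,(\pi/(n\phi))^{2j})$, and $Q_n\geq c_0:=(2/\pi)^{2j}$ for $\phi\leq\pi/n$. Consequently
\[
cn^{-q}\leq\int Q_n\,d\mu\leq Cn^{-q},\qquad\int(1-x)Q_n\,d\mu\leq Cn^{-q-2}.
\]
Choose an integer $k\leq CN^{1/q}$ with $\int Q_k\,d\mu\leq c_0/(2N)$. If some sample has $\phi\leq\pi/k$, then $\int Q_k\,d(\mu^N-\mu)\geq c_0/(2N)$.

Otherwise every sample satisfies $1-x\geq2/k^2$. Then $Q(x)=(x-1+2/k^2)Q_n(x)$ is nonpositive at the samples. Taking $n$ to be a large fixed multiple of $k$, we get
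\[
\int Q\,d(\mu-\mu^N)\geq2ck^{-2}n^{-q}-Cn^{-q-2}\geq ck^{-2}n^{-q}.
\]
In both cases a polynomial of degree at most $CN^{1/q}$, bounded by $2$ on $[-1,1]$, separates the two measures by at least $cN^{-1-2/q}$. By \eqref{poly}, $d(\mu^N,\mu)\geq\exp(-CN^{1/q})$.
\end{proof}

\section{Example: one neuron with and without noise}\label{sec-ex}
Take $m=1$, $b=L=0$, $g=\tanh$ and $U(x)=\log(1+e^x)$. Assumption \ref{standing} holds for $a<\pi/8$, and
\[
h(x)=\frac{e^{2x}-1}{e^{2x}+1}\cdot\frac{e^x}{1+e^x},\qquad h(-\infty)=0,\quad h(+\infty)=1.
\]
Thus all the results of Section \ref{sec-model} apply, for every $\lambda>0$ and $\sigma\neq0$. In $\R^m$, Hypothesis (I) holds with $k=(1,\ldots,1)$ for $g(x)=e_1\prod_j\tanh x_j$ and $U(x)=\log(1+e^{x_1})$. The following shows that the noise cannot be dispensed with.

\begin{proposition}\label{nonoise}
Let $m=1$, $b=L=0$, $\sigma=0$ and $T\sup_\R|gh'|<\lambda$. For every $\mu\in\mathcal P([-1,1])$ there is $x\in[-1,1]$ such that $\mu$ and $\delta_x$ have the same unique optimal control.
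\end{proposition}
\begin{proof}
Let $\Phi_s$ be the flow of $g$. Then $X_T=\Phi_s(X_0)$ with $s=\int_0^T\theta_tdt$. By Jensen's inequality the optimal controls are the constants $s/T$, where $s$ minimizes
\[
j(s,\mu)=\frac{\lambda s^2}{2T}+\int U(\Phi_s(x))\,\mu(dx).
\]
Since $\partial_s^2j\geq\lambda/T-\sup|gh'|>0$, the minimizer $s^*$ is unique and is characterized by $\int\partial_sj(s^*,\delta_x)\,\mu(dx)=0$. By the intermediate value theorem, $\partial_sj(s^*,\delta_x)=0$ for some $x\in[-1,1]$.
\end{proof}

\appendix
\section{Two technical lemmas}
Here $m=1$, and $\rho$ is a difference of two probability measures on $[-B,B]$, where $B\geq1$. With $\hat\rho(k)=\int e^{-ikx}\rho(dx)$, put
\[
d_B(\rho)=\sup_{j\geq1}(2B)^{-j}\bigg|\int x^j\,d\rho\bigg|,\qquad|\rho|_A=\sup_{k\in\R}e^{-A|k|}|\hat\rho(k)|.
\]

\begin{lemma}\label{metrics}
Every polynomial $Q$ of degree at most $n$ satisfies
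\begin{align}\label{poly}
\bigg|\int Q\,d\rho\bigg|\leq2\cdot5^n\,d_B(\rho)\sup_{[-B,B]}|Q|.
\end{align}
For all $r,A>0$ there are $C,\gamma>0$, depending on $r,A,B$, such that
\[
\|\rho\|_r\leq Cd_B(\rho)^\gamma,\qquad d_B(\rho)\leq C|\rho|_A^\gamma\leq C\|\rho\|_A^\gamma.
\]
\end{lemma}
\begin{proof}
If $|Q|\leq1$ on $[-B,B]$, then $|Q|\leq(1+\sqrt2)^n$ on the circle $|z|=B$ by Bernstein's growth inequality \cite{DL}. Its $j$-th coefficient is thus at most $(1+\sqrt2)^nB^{-j}$ in modulus, which gives \eqref{poly}.

A holomorphic function bounded by $1$ on $S_r$ is within $Ce^{-cn}$ of a polynomial of degree $n$ on $[-B,B]$ \cite{DL}. Hence $\|\rho\|_r\leq C(e^{-cn}+5^nd_B(\rho))$, and we optimize in $n$.

Finally, consider the Cauchy transform $G(\zeta)=\int(\zeta-x)^{-1}\rho(dx)$. It is holomorphic and bounded by $4$ at distance greater than $1/2$ from $[-B,B]$. For $\im\zeta>0$ it equals $-i\int_0^\infty e^{ik\zeta}\hat\rho(k)dk$, so $|G|\leq|\rho|_A$ on the segment $i[A+1,A+2]$. The two-constants theorem gives $|G|\leq C|\rho|_A^\gamma$ on $|\zeta|=2B$. The moments of $\rho$ are the Laurent coefficients of $G$, so $d_B(\rho)\leq C|\rho|_A^\gamma$. Testing with $e^{-A|k|}e^{-ikx}$ shows that $|\rho|_A\leq\|\rho\|_A$.
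\end{proof}

\begin{lemma}\label{deconv}
Suppose {\bf Hypothesis (I1)}. Let $H(z)=\int h(x+z)\rho(dx)$ and $\eta=\|H\|_{L^2(-1,1)}$. For every $r>0$ we have $\|\rho\|_r\leq C\eta^\gamma$, with $C,\gamma>0$ depending only on $h,r,B$.
\end{lemma}
\begin{proof}
The function $H$ is holomorphic and bounded by $C$ on $S_a$. It is therefore Lipschitz on $\R$, which gives $\sup_{[-1,1]}|H|\leq C\eta^{2/3}$.

Since $h$ is bounded, the rational function defining it has no pole at $0$ or $\infty$. Hence there is $Z=Z(h,B)>0$ such that $H(z)=H_\pm(e^{\mp\omega z})$ for $\pm z>Z$, where $H_\pm$ are holomorphic and bounded by $C$ on the disc of radius $e^{-\omega Z}$. The two-constants theorem in $S_a$ gives $|H|\leq C\eta^\gamma$ on a complex neighborhood of $[-Z-2,Z+2]$. Applying it again in the disc gives $|H_\pm|\leq C\eta^\gamma$ on the smaller disc of radius $e^{-\omega(Z+1)}$. By Cauchy's estimates, $|H'(z)|\leq C\eta^\gamma e^{-\omega|z|}$ on $\R$. Taking Fourier transforms, we obtain
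\begin{align}\label{product}
|\widehat{h'}(k)|\,|\hat\rho(k)|\leq C\eta^\gamma,\qquad k\in\R.
\end{align}

The function $h'$ is meromorphic with period $2\pi i/\omega$. It has finitely many poles in a period strip, none of them real, and it decays at both ends of the strip. By the residue theorem,
\[
E(k):=(1-e^{2\pi k/\omega})\,\widehat{h'}(k)
\]
is an exponential polynomial. It is not identically zero, because $h$ is not constant. Its translates span a finite dimensional space, on which translation acts as a one-parameter matrix group and $\sup_{[0,1]}|\cdot|$ is a norm. Thus, for some $A_0$ and all real $k$,
\[
s(k):=\sup_{[k,k+1]}|E|\geq ce^{-A_0|k|},\qquad\sup_{[k,k+1]}|E'|\leq Cs(k).
\]
It follows that, for an integer $n$ independent of $k$, we have $|E|\geq s(k)/2$ on one of the $n$ equal subintervals of $[k,k+1]$. On that subinterval \eqref{product} gives $|\hat\rho|\leq C\eta^\gamma e^{A|k|}$, where $A=A_0+2\pi/\omega$.

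The entire function $\hat\rho$ is bounded by $2e^B$ on $S_1$, and up to translation there are only $n$ possible subintervals. So the two-constants theorem gives $|\hat\rho(k)|\leq C\eta^\gamma e^{A|k|}$, with $C$ and $\gamma$ independent of $k$. That is, $|\rho|_A\leq C\eta^\gamma$, and Lemma \ref{metrics} completes the proof.
\end{proof}

\end{document}
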